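# Diameter Bounds for the Spreading Time of Controlled Evolutionary Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a novel state that spreads on a connected weighted undirected network with $n$ nodes. It wins each pairwise conflict with a fixed probability $\beta>1/2$, and a control reintroduces it at rate at least $f_0$ whenever it is absent. Zino, Como, and Fagnani bounded the expected spreading time by a seeding term $\beta/((2\beta-1)f_0)$ plus a sum governed by the bottlenecks of the network. We prove that this sum can be replaced by $(D/w)\exp(c\sqrt{\ln n})$, where $D$ is the diameter, $w$ is the smallest link weight, and $c$ depends only on $\beta$. No assumption is made on degrees or expansion. For every $\beta\in(1/2,1)$, the exponential factor is necessary on bounded-degree trees, up to the value of $c$. On these trees the earlier bound is at least of order $n/\ln n$. We also give a bound that tolerates arbitrarily light links. For networks with bounded degrees and comparable weights, we show that feedback gains at most a subpolynomial factor in time over constant control with a logarithmically larger budget.

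## I. Introduction

The time that an advantageous trait needs to conquer a structured population matters in population genetics, in models of tumor growth, and in the diffusion of innovation [2], [3]. It also matters to a planner who can introduce the trait from outside and has to decide where to act and at what cost. A central problem is to identify the features of the network that determine this time.

We study the problem for the controlled evolutionary dynamics of Zino, Como, and Fagnani [1]. This is a biased voter model in which the novel state wins each conflict with probability $\beta>1/2$ and can also be imposed by a control. Their main result [1, Theorem 1] states that, if the total jump rate is at least $f(a)$ whenever exactly $a$ nodes are in the novel state, then the spreading time $T$ satisfies

$$\mathbb E_\emptyset[T]\le \frac{\beta}{(2\beta-1)f(0)}+\frac1{2\beta-1}\sum_{a=1}^{n-1}\frac1{f(a)} .\tag{1}$$

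This estimate has the right order on expanders. However, it charges the process for the worst configuration of every size, even when that configuration is unlikely to occur. The isoperimetric bound for the Moran process on regular graphs [4] has the same limitation. The general estimates that avoid expansion are polynomial in $n$, both for the Moran process [4], [5] and for the dual particle system [6]. Growth at linear speed is known on lattices [7]. In contrast, on infinite regular trees the novel state can survive while abandoning every fixed node (see [8] and the references therein). We are not aware of an earlier bound on general graphs that is close to the diameter.

Our main result, Theorem 1, is such a bound. On every connected graph with diameter $D$ and smallest link weight $w$,

$$\mathbb E_\emptyset[T]\le \frac{\beta}{(2\beta-1)f(0)}+\frac Dw\,e^{c\sqrt{\ln n}},\tag{2}$$

where $c$ depends only on $\beta$. Thus the second term of (1) can always be replaced by the minimum of the second terms of (1) and (2). Theorem 3 shows that, for $\beta<1$, the order $\sqrt{\ln n}$ of the exponent is optimal. Theorem 2 gives a weaker bound in which light links may be ignored. For bounded degrees and weights of constant order, our results determine the spreading time from one constantly controlled node up to a factor $n^{o(1)}$, whereas (1) can be off by a factor $n^{1-o(1)}$.

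The technical difficulty is that nodes can revert to the original state, so progress along a path can be undone. We overcome it in two steps. First, we show that a random walk quickly reaches special nodes, called *anchors*, around which the novel state can sustain itself. Second, we compare the spread among anchors with distances in a random graph, and bound these distances by a multiscale argument that does not involve the degrees.

Several ingredients come from earlier work. We use Harris's graphical construction [9], the duality of Sudbury and Lloyd [10], Nash's argument [11], and reverse hypercontractivity [12]. The construction of anchors is inspired by the tradeoff between size and expansion in [13] and by minimizers of entropy functionals [14]. Growing cluster sizes much faster than cluster radii is an idea from network decomposition [15]. The scale $e^{\Theta(\sqrt{\ln n})}$ was found for the frog model on trees by Hermon [16] and by Hoffman, Johnson, and Junge [17], and our lower bound adapts the time-doubling induction of [17].

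Section II describes the model, and Section III contains the general bounds. Section IV presents examples, Section V compares feedback with constant control, and Section VI concludes. The more technical proofs are in the Appendix.

### A. Notation

For a vector $h$, a matrix $M$, and sets $A,B$, we write $h(A)=\sum_{i\in A}h_i$ and $M(A,B)=\sum_{i\in A,j\in B}M_{ij}$. The indicator vector of $A$ is $\mathbf 1_A$. Products and inequalities of vectors are entrywise, and $0^0=1$. The constants $c,c_1,c_2,\dots$ depend only on $\beta$.

## II. The Model

We use the model of [1], identifying a configuration with the set $X(t)$ of nodes in the novel state.

**Network.** The graph has node set $V$, with $n=|V|\ge2$, and a symmetric nonnegative weight matrix $W$ with zero diagonal. We fix $w>0$ such that the links of weight at least $w$, called *strong*, connect all nodes. In the main case, $w$ is the smallest link weight and all links are strong.

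**Spreading mechanism.** For each ordered pair $(j,i)$, two independent Poisson processes generate arrows from $j$ to $i$. At a *copy arrow*, of rate $(1-\beta)W_{ij}$, node $i$ adopts the state of $j$. At a *selective arrow*, of rate $(2\beta-1)W_{ij}$, it does so only if that state is the novel one. Hence a link whose endpoints disagree has conflicts at rate $W_{ij}$, and the novel state wins each with probability $\beta$.

**Control.** Node $i$ is also set to the novel state at a locally integrable rate $U_i(t)\ge0$, which may depend on the past.

**Assumption 1.** The parameter $\beta\in(1/2,1]$ is fixed.

**Assumption 2.** There is $f_0>0$ such that $\sum_iU_i(t)\ge f_0$ whenever $X(t)=\emptyset$.

Assumption 2 is the case $a=0$ of the hypothesis of (1). It is needed only for upper bounds. The *spreading time* and the *control cost* are
$$T=\inf\{t:X(t)=V\},\qquad J=\int_0^T\sum_iU_i(t)\,dt .$$
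Subscripts of $\mathbb P$ and $\mathbb E$ indicate the initial configuration.

**Definition 1.** Let $d(i,j)$ be the least number of links in a path of strong links from $i$ to $j$, and let $D=\max_{i,j}d(i,j)$. The *covering radius* of a nonempty set $\mathcal U\subseteq V$ is $r(\mathcal U)=\max_j\min_{i\in\mathcal U}d(i,j)$. We put $r_k=\min_{|\mathcal U|\le k}r(\mathcal U)$ and $\alpha=\max_i\sum_jW_{ij}$.

We call the process *free* when $U\equiv0$. Let $\theta$ be the maximum, over initial configurations, of the expected time for the free process to reach $\{\emptyset,V\}$.

**Remark 1.** A free process started at a stopping time from a subset of $X$, and driven by the same arrows, remains inside $X$. We refer to this property as *monotonicity*.

## III. General Bounds on the Spreading Time

We first prove the upper bounds and then establish the limits on any further improvement.

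### A. Performance Guarantees

Put $\varepsilon=\beta-1/2$ and $\rho=(1-\beta)/\beta$, so that $\rho\le e^{-\varepsilon}$. We start by reducing the problem to the free process.

**Lemma 1.** We have
$$\mathbb E_\emptyset[T]\le\frac{\beta}{2\beta-1}\Big(\frac1{f_0}+\theta\Big),\qquad \theta\le \frac{n}{(2\beta-1)w}.$$

*Proof.* Each jump of the free process increases $|X|$ with probability $\beta$. Hence it dies out from a nonempty set with probability at most $\rho$. Before absorption, $|X|$ has drift at least $(2\beta-1)w$, which gives the second inequality.

For the first, wait until the controlled process is nonempty, and then run a free copy from its current configuration until absorption. Repeat if the copy dies out. Given the past, each cycle has mean length at most $1/f_0+\theta$. By monotonicity, it ends with $X=V$ with probability at least $1-\rho=(2\beta-1)/\beta$. ∎

Until the statement of Theorem 1, $X$ denotes the free process and time is rescaled so that $w=1$.

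Let $Y$ be the random walk with generator $(Qh)_i=\frac12\sum_jW_{ij}(h_j-h_i)$. Its transition matrices $P_t=e^{tQ}$ are symmetric. We denote its law from node $i$ by $\mathbf P_i$ and its hitting time of a set $B$ by $\sigma_B$. Let $\mathcal L$ be the generator of $X$, and define
$$\Psi_h(A)=(Qh)(A)+\frac\varepsilon2\sum_{i\in A,\,j\notin A}W_{ij}(h_i+h_j).$$
The following tools are proved in Appendix A. Part (d) is the known self-duality of the model [10].

**Lemma 2.** For all $A,B\subseteq V$, $t\ge0$, and $h\in[0,1]^V$:

(a) the function $\Phi(A)=e^{-\varepsilon h(A)}$ satisfies $\mathcal L\Phi\le-\varepsilon\Psi_h\Phi$;

(b) $\mathbb E_A[e^{-\varepsilon|X(t)\cap B|}]\le e^{-\varepsilon P_t(A,B)}$;

(c) $\mathbb P_A[X(s)\cap B=\emptyset\ \ \forall s\le t]\le\exp\big(-\varepsilon\sum_{i\in A}\mathbf P_i[\sigma_B\le t]\big)$;

(d) $\mathbb E_A[\rho^{|X(t)\cap B|}]=\mathbb E_B[\rho^{|X(t)\cap A|}]$.

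We now fix the scales. With $c_1=1+\ln(1+1/\varepsilon)$, let
$$K=e^{\sqrt{\ln n}},\qquad m=K^{-c_1},\qquad \lambda=m^8K^{-13},\qquad t_0=3K/\lambda .$$
In Lemmas 3–6 and Propositions 1–2, we assume that $n$ exceeds a threshold $n_0$ depending only on $\beta$. A quantity is *negligible* if it is at most $n^Ce^{-K}$, with $C$ depending only on $\beta$. Negligible quantities tend to zero as $n$ grows.

**Definition 2.** A node $z$ is an *anchor* if there are a probability vector $\pi$ and a time $t_z\le t_0$ such that:

- (A1) $\max_i\pi_i=\pi_z\le16m^4K^{-6}$;
- (A2) $Q\pi\ge-\pi$, and $\Psi_\pi(A)\ge\lambda\pi(A)$ whenever $\pi(A)\le m$;
- (A3) $\int_0^{t_0}P_t(z,A)\,dt\ge m^2K^{-11}$ whenever $\pi(A)\ge m/4$;
- (A4) $P_{t_z}(A,B)\ge K/\varepsilon$ whenever $\pi(A),\pi(B)\ge m/4$.

Let $Z$ be the set of anchors, and fix one pair $(\pi^z,t_z)$ for each of them. A configuration $A$ *activates* $z$ if $\pi^z(A)\ge m$, and *sustains* $z$ if $\pi^z(A)\ge m/4$.

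The next lemma, proved in Appendix B, says that every region that retains the walk for a long time contains an anchor. Here $Q_S$ denotes the principal submatrix of $Q$ indexed by $S$.

**Lemma 3.** If $S_0\subseteq V$ is nonempty and the least eigenvalue of $-Q_{S_0}$ is at most $\lambda$, then $S_0$ contains an anchor.

Taking $S_0=V$ shows that $Z\neq\emptyset$. If $Z\ne V$, all eigenvalues of $-Q_{V\setminus Z}$ exceed $\lambda$. Let $G=(-Q_{V\setminus Z})^{-1}$, extended by zero to $V\times V$. Then
$$\mathbf P_i[\sigma_Z>t_0]\le\sqrt n\,e^{-3K}\le e^{-2K},\qquad G_{ij}\le1/\lambda .\tag{3}$$

Put $\mu_i(a)=\mathbf P_i[Y(\sigma_Z)=a]$ for $a\in Z$. Let $Z(t)$ be the set of anchors activated by $X(s)$ for some $s\le t$. Let $\tau$ be the first time $t$ at which $X(t)$ fails to sustain some anchor in $Z(t)$.

**Lemma 4.**

(a) If $z\in Z\cap X(0)$, then $\mathbb P[z\in Z(t_0)]\ge\varepsilon/4$.

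(b) If $i\in X(0)$, $B\subseteq Z$, and $\mu_i(B)\ge1/2$, then $\mathbb P[Z(2t_0)\cap B\ne\emptyset]\ge p:=\varepsilon^2/24$.

(c) We have $\mathbb P[\tau\le t]\le n(1+t)e^{-K}$. The same holds under any control.

*Proof.* Fix $z\in Z$, and put $h=\pi^z/\pi^z_z\in[0,1]^V$ and $M=m/\pi^z_z\ge K^6/16$.

(a) By Lemma 2(a) and (A2), the process $\exp(-\varepsilon e^{-\lambda t}h(X(t)))$ is a supermartingale until $z$ is activated. Its initial value is at most $e^{-\varepsilon}$. Its value at $t_0$ is at least $e^{-\varepsilon/2}$, because $ne^{-\lambda t_0}\le1/2$. Hence $\mathbb P[z\notin Z(t_0)]\le e^{-\varepsilon/2}\le1-\varepsilon/4$.

(b) By (3), $\mathbf P_i[\sigma_B\le t_0]\ge1/3$. By Lemma 2(c), $X$ meets $B$ by time $t_0$ with probability at least $1-e^{-\varepsilon/3}\ge\varepsilon/6$. Apply (a) at the first such time.

(c) Let $\Phi(A)=e^{-\varepsilon h(A)}$. By Lemma 2(a) and (A2), $\mathcal L\Phi(A)\le0$ if $h(A)\le M$. Otherwise, $\mathcal L\Phi(A)\le\varepsilon h(A)e^{-\varepsilon h(A)}\le e^{-\varepsilon M/2}$. Start from the first activation of $z$, when $\Phi\le e^{-\varepsilon M}$. By optional stopping, $h(X)$ falls below $M/4$ within time $t$ with probability at most
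$$e^{\varepsilon M/4}\big(e^{-\varepsilon M}+te^{-\varepsilon M/2}\big)\le(1+t)e^{-K}.$$
Sum over $z$. Under a control, apply this estimate to a free copy started at the first activation of $z$. ∎

To describe how activation passes between anchors, define the symmetric matrix
$$\kappa_{ab}=\max\{\mu_i(a)\mu_j(b):W_{ij}\ge1\},\qquad a,b\in Z .$$

**Lemma 5.** Let $A,B\subseteq Z$ be disjoint, with $\kappa(A,B)\ge e^{-K}$. If $X(0)$ sustains every anchor in $A$, then
$$\mathbb P[Z(3t_0)\cap B\neq\emptyset]\ge K^{-c_2}\min\{1,\kappa(A,B)\}.$$

For $F\in[K,n]$, let $H$ be the random graph on $Z$ in which distinct $a,b$ are joined independently with probability $1-\exp(-F^7\kappa_{ab})$. Let $d_H$ be its graph distance.

**Lemma 6.** Fix $z\in Z$. Each of the following holds except with negligible probability.

(a) If all links are strong and $F=K$, then $\mu_i\{a:d_H(a,z)\le K^2d(i,z)\}\ge1/2$ for every node $i$.

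(b) If $F=\exp\sqrt{\ln n\,\ln(3D)}\le n$, then $d_H(a,z)\le3F^2$ for every anchor $a$.

These two lemmas are proved in Appendices C and D. Lemma 5 gives no independence between different targets. The following proof shows that none is needed.

**Proposition 1.** Let $i\in X(0)$ and $z\in Z$. With probability at least $p/2$, the anchor $z$ is activated by time $\max\{1,d(i,z)\}K^{c_3}$ in case (a) of Lemma 6, and by time $F^{c_3}$ in case (b).

*Proof.* Let $s_l=2t_0+3t_0l\lceil F^7K^{c_2}\rceil$. For $B\subseteq Z$, consider the event
$$E_l(B)=\{\tau>s_l,\ Z(s_l)\cap B=\emptyset\}.$$
We claim that, on $E_l(B)$, the probability of $E_{l+1}(B)$ given the history up to $s_l$ is at most
$$\exp\big(-F^7\kappa(Z(s_l),B)\big)+F^7e^{-K}.\tag{4}$$
If $\kappa(Z(s_l),B)<e^{-K}$, then (4) is at least $1$. Otherwise, apply Lemma 5 with $A=Z(s_l)$ in successive intervals of length $3t_0$, as long as $\tau$ has not occurred. This gives the bound $\exp(-F^7\min\{1,\kappa(A,B)\})$, which is at most (4).

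Take $H$ independent of $X$, and let $B_k$ be its ball of radius $k$ around $z$. Given $B_0,\dots,B_k$, the edges from $B_k\setminus B_{k-1}$ to $Z\setminus B_k$ retain their original independent laws, where $B_{-1}=\emptyset$. No other edges leave $B_k$. Thus, for $A$ disjoint from $B_k$,
$$\mathbb P[A\cap B_{k+1}=\emptyset\mid B_0,\dots,B_k]\ge\exp\big(-F^7\kappa(A,B_k)\big).\tag{5}$$

Let $N=\lfloor K^2d(i,z)\rfloor$ in case (a) and $N=\lfloor3F^2\rfloor$ in case (b). Put $q_l=\mathbb P[E_l(B_{N-l})]$. Apply (4) with $B=B_{N-l-1}$, and then (5) with $A=Z(s_l)$. We obtain
$$q_{l+1}\le q_l+F^7e^{-K},\qquad 0\le l<N.$$
By Lemma 6, $\mu_i(B_N)\ge1/2$ except with negligible probability. So Lemma 4(b), applied conditionally on $H$, gives $q_0\le1-p$ up to a negligible term. Finally,
$$\mathbb P[z\notin Z(s_N)]\le q_N+\mathbb P[\tau\le s_N]\le1-p/2$$
by Lemma 4(c). The time $s_N$ has the stated size for a suitable $c_3$. ∎

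Once all anchors are sustained, duality completes the spread.

**Proposition 2.** Let $t_1=(2\lceil K/p\rceil+1)t_0$. If $A$ sustains every anchor, then $\mathbb P_A[X(t_1)\ne V]$ is negligible.

*Proof.* Consider the process started from a single node $v$. It dies out with probability at most $\rho$. By repeated use of Lemma 4(b) with $B=Z$, the probability that it is nonempty at time $t_1-t_0$ and has activated no anchor is at most $e^{-K}$.

In the remaining case, let $z$ be the first anchor activated, breaking ties by index. By Lemma 4(c), $X(t_1-t_z)$ sustains $z$ except with negligible probability. When it does, Lemma 2(b) and (A4) bound the conditional mean of $\rho^{|X(t_1)\cap A|}$ by $e^{-K}$. Hence $\mathbb E_{\{v\}}[\rho^{|X(t_1)\cap A|}]$ exceeds $\rho$ by at most a negligible amount.

By Lemma 2(d), this expectation equals $\rho+(1-\rho)\mathbb P_A[v\notin X(t_1)]$. A union bound over $v$ concludes the proof. ∎

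We now return to arbitrary $n\ge2$ and $w>0$, and state the main result.

**Theorem 1.** There is a constant $c$, depending only on $\beta$, with the following property. On every connected weighted graph with diameter $D$ and all link weights at least $w$, we have $\theta\le(D/w)e^{c\sqrt{\ln n}}$. Moreover, every control satisfying Assumption 2 yields
$$\mathbb E_\emptyset[T]\le\frac{\beta}{(2\beta-1)f_0}+\frac Dw\,e^{c\sqrt{\ln n}} .$$

*Proof.* By Lemma 1 it suffices to bound $\theta$. That lemma also covers $n\le n_0$, after enlarging $c$. So let $n>n_0$ and rescale to $w=1$.

Run the free process for $\lceil2K/p\rceil$ periods of length $DK^{c_3}$. By Proposition 1, each period that starts from a nonempty configuration activates a given anchor with conditional probability at least $p/2$. By a union bound and Lemma 4(c), the final configuration is empty or sustains all anchors, except with negligible probability.

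Proposition 2 now shows that, from any initial configuration, absorption occurs by time $\lceil2K/p\rceil DK^{c_3}+t_1$ with probability at least $1/2$. By the Markov property, $\theta$ is at most twice this time, which is at most $DK^c$ for a suitable $c$. ∎

A few very light links would make Theorem 1 uninformative. The next result allows them to be ignored.

**Theorem 2.** Suppose that the links of weight at least $w$ form a connected spanning subgraph of diameter $D$, the remaining links being arbitrary. Under Assumption 2,
$$\mathbb E_\emptyset[T]\le\frac{\beta}{(2\beta-1)f_0}+\frac1w\exp\Big(c\sqrt{\ln n\,\ln(3D)}\Big).$$

*Proof.* Put $F=\exp\sqrt{\ln n\ln(3D)}$, so that $F\ge K$. If $F>n$ or $n\le n_0$, use Lemma 1. Otherwise, repeat the proof of Theorem 1 with periods of length $F^{c_3}$, using case (b) of Proposition 1. ∎

When several nodes are controlled, their covering radius takes the place of the diameter.

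**Corollary 1.** Suppose that all links are strong and that $U(t)=u\mathbf 1_{\mathcal U}$, with $u>0$ and $\mathcal U\ne\emptyset$. With $R=\max\{1,r(\mathcal U)\}$,
$$\mathbb E_\emptyset[T]\le\frac{c\ln n}{u}+\frac Rw\,e^{c\sqrt{\ln n}} .$$

*Proof.* Rescale to $w=1$. Lemma 1 covers the cases $u\le1/n$ and $n\le n_0$. Otherwise, fix an anchor $z$ and a node $i\in\mathcal U$ with $d(i,z)\le R$. In any interval of length $1/u$, the control acts on $i$ with probability at least $1/2$. By Proposition 1 and monotonicity, each period of length $1/u+RK^{c_3}$ therefore activates $z$ with conditional probability at least $p/4$.

After $\lceil(4/p)\ln(4n)\rceil$ periods, all anchors have been activated with probability at least $3/4$. The elapsed time is polynomial in $n$. So Lemma 4(c), Proposition 2, and monotonicity give $X=V$ after a further time $t_1$, with overall probability at least $1/2$. This holds from every initial configuration, and the claim follows by iteration. ∎

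### B. Fundamental Limitations

An *open path* moves forward in time, may follow any arrow, and never stays at a node through an incoming copy arrow. If $X(0)=\emptyset$, every node of $X(t)$ is reached at time $t$ by an open path that starts at a *seeding*, that is, a control event that changes the state of a node.

**Proposition 3.** Suppose that all links are strong. If the control acts only on $\mathcal U$, then
$$\mathbb E_\emptyset[T]\ge\frac{r(\mathcal U)-\ln(4n)}{30\alpha}.$$
For an integer $k\ge1$ and any control with $\mathbb E_\emptyset[J]\le k/2$, the same bound holds with $r_k$ in place of $r(\mathcal U)$.

*Proof.* Let $r$ be the relevant radius. We may assume $r\ge\ln(4n)$. In the second case, the mean number of seedings is at most $\mathbb E_\emptyset[J]$, so there are at most $k$ of them with probability at least $1/2$. In both cases, then, some node is at distance at least $r$ from all seedings with probability at least $1/2$.

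On this event, $T\le t$ requires a chain of $r$ consecutive arrows in $[0,t]$. The mean number of such chains is at most $n(\alpha t)^r/r!$. For $t=r/(e^2\alpha)$, this is at most $ne^{-r}\le1/4$. Hence $\mathbb P_\emptyset[T>t]\ge1/4$, and $4e^2<30$. ∎

Distance is not the only obstacle. The next result shows that the exponential factor in Theorem 1 is necessary.

**Theorem 3.** Let $1/2<\beta<1$, and let $b\ge16/(1-\beta)^2$ be an integer. On the complete $b$-ary tree of height $h\ge2$ with unit weights, every control acting only on the root satisfies
$$\mathbb E_\emptyset[T]\ge\frac{1-\beta}{40}\,2^{\sqrt{2h}} .$$

*Proof.* Let $v$ be a non-root node whose subtree has height $l$. Let $\nu_l(t)$ be the probability that an open path inside this subtree joins $(v,0)$ to $(v,t)$. Put $a_l(t)=\int_0^t\nu_l(s)\,ds\le t$ and $g(t)=e^{-(1-\beta)bt}$.

For $l\ge1$, such a path either stays at $v$, or moves to a child and later returns to $v$. Split it at its first departure and first return, and take a union bound over the two arrows used. Since arrows in disjoint time intervals are independent,
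$$\nu_l\le g+b\,(g*\nu_{l-1}*\nu_l).$$
Two durations with sum at most $2s$ cannot both exceed $s$. Integration therefore gives
$$a_l(2s)\le\frac1{(1-\beta)b}+\frac{a_{l-1}(s)a_l(2s)+a_{l-1}(2s)a_l(s)}{1-\beta}.\tag{6}$$

Let $\eta=(1-\beta)/4$ and $l_k=k(k+3)/2$. We claim that $a_l(2^k\eta)\le\eta$ for all $l\ge l_k$. This is clear for $k=0$. Assume it for $k$, and write $y_l=a_l(2^{k+1}\eta)$. For $l>l_k$, (6) gives $y_l\le(\eta+y_l+y_{l-1})/4$, that is, $y_l\le(\eta+y_{l-1})/3$. Hence
$$y_l\le\eta/2+3^{-(l-l_k)}2^{k+1}\eta .$$
This is at most $\eta$ when $l\ge l_k+k+2=l_{k+1}$, which proves the claim.

Take $k=\lfloor\sqrt{2h}\rfloor-2$, so that $l_k\le h-1$, and let $t=2^k\eta$. A given child of the root belongs to $X(t)$ only if an arrow from the root to that child is followed by an open path inside its subtree, ending at the child at time $t$. This has probability at most $a_{h-1}(t)\le\eta\le1/8$. Thus $\mathbb E_\emptyset[T]\ge7t/8$, which implies the stated bound. ∎

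## IV. Three Examples

### A. Trees

Fix $\beta$ and $b$ as in Theorem 3, and control the root at rate $1$. For $1\le a<n$, the first $a$ nodes in depth-first order form a reachable configuration that contains the root and has at most $bh$ boundary links. Every admissible function in (1) thus has $f(a)\le bh$, and the right-hand side of (1) is at least $(n-1)/(bh)=\Omega(n/\ln n)$. Since $D=2h=\Theta(\ln n)$, Theorems 1 and 3 instead give
$$\mathbb E_\emptyset[T]=e^{\Theta(\sqrt{\ln n})}.$$
In particular, no bound of the form $(D/w)(\ln n)^{C}$ holds in general.

### B. Sparse networks

Consider connected graphs with bounded degrees and weights between two fixed positive constants. Control one node at a fixed rate $u$. Its covering radius is at least $D/2$, and $\mathbb E_\emptyset[T]\ge1/u$. Theorem 1 and Proposition 3 yield
$$\ln\mathbb E_\emptyset[T]=\ln D+O\big(\sqrt{\ln n}\big).$$
The spreading time is therefore $n^{o(1)}$ if and only if the diameter is $n^{o(1)}$, regardless of bottlenecks.

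### C. Regular graphs of arbitrary degree

On a connected $\Delta$-regular graph, the continuous-time Moran process with fixed fitness $r>1$ is the free process with $\beta=r/(1+r)$ and weights $(1+r)/\Delta$. Reproductions occur at total rate at most $rn$. By Theorem 1, the expected number of reproductions before absorption is at most
$$nD\Delta\,e^{c\sqrt{\ln n}}\le3n^2e^{c\sqrt{\ln n}},$$
where we used the standard inequality $D\Delta\le3n$. The bounds in [4] are $n^2\Delta$ and $O(\Delta n\ln n/\iota)$, where $\iota$ is the isoperimetric number.

## V. Feedback Versus Constant Control

It is shown in [1] that feedback greatly accelerates the spread on dense block models, whereas no policy of bounded cost achieves fast spread on rings. Our results bound the possible gain on any network.

**Corollary 2.** Suppose that all links are strong, and let $k\ge1$ be an integer. If some policy, possibly with feedback, achieves $\mathbb E_\emptyset[J]\le k/2$ and $\mathbb E_\emptyset[T]\le t$, then a constant policy on at most $k$ nodes achieves
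$$\mathbb E_\emptyset[J]\le k(1+c\ln n),\qquad \mathbb E_\emptyset[T]\le\frac{1+\alpha t}{w}\,e^{c_4\sqrt{\ln n}} .$$

*Proof.* By Proposition 3, $R=\max\{1,r_k\}$ is at most $30\alpha t+\ln(4n)$. Control a set attaining $r_k$ at rate $u=(w/R)e^{-c\sqrt{\ln n}}$ per node. Corollary 1 gives $\mathbb E_\emptyset[T]\le(1+c\ln n)/u$, and $J\le kuT$. ∎

When $\alpha$ is of constant order and $w=n^{-o(1)}$, a logarithmically larger budget thus lets constant control match any feedback policy up to a subpolynomial factor in $1+t$. The block models of [1] lie outside this regime, since there $\alpha/w$ is of order $n$.

## VI. Discussion and Conclusion

For fixed $\beta>1/2$, we have shown that the expected spreading time exceeds the seeding term by at most $D/w$ times a subpolynomial factor. For $\beta<1$, the worst-case size of this factor is $e^{\Theta(\sqrt{\ln n})}$.

The gain over (1) is asymptotic, and we have not optimized the constants. On expanders, (1) remains the better estimate, so the two bounds should be used together. We do not know whether the dependence on $D$ in Theorem 2 is optimal. It also remains open to determine the sharp dependence on $\beta$, and to characterize the networks on which the spreading time is within a constant factor of the diameter.

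## Appendix

### A. Proof of Lemma 2

For $x\in[0,\varepsilon]$, we have $\beta(1-e^{-x})\ge\frac{1+\varepsilon}2x$ and $(1-\beta)(e^x-1)\le\frac{1-\varepsilon}2x$. Insert these bounds in
$$\frac{\mathcal L\Phi(A)}{\Phi(A)}=\sum_{i\in A,\,j\notin A}W_{ij}\big[\beta(e^{-\varepsilon h_j}-1)+(1-\beta)(e^{\varepsilon h_i}-1)\big].$$
Since $(Qh)(A)=\frac12\sum_{i\in A,j\notin A}W_{ij}(h_j-h_i)$, we obtain (a).

Because $\Psi_h(A)\ge(Qh)(A)$, part (a) shows that $s\mapsto\exp(-\varepsilon g_{t-s}(X(s)))$ is a supermartingale when $g_s=P_s\mathbf 1_B$. This proves (b). The vector $g_s(i)=\mathbf P_i[\sigma_B\le s]$ satisfies $\partial_sg_s=Qg_s$ outside $B$. With this choice, the same process is a supermartingale until $X$ meets $B$. It equals $1$ at time $t$ if no meeting has occurred, which proves (c).

For (d), apply $\mathcal L$ to $\rho^{|A\cap B|}$ as a function of $A$. Since $\beta\rho^2+1-\beta=\rho$, a link $e=\{i,j\}$ contributes zero unless each of $A$ and $B$ contains exactly one of its endpoints. In that case it contributes
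$$W_{ij}\,\rho^{|(A\cap B)\setminus e|}\big(\beta\rho+1-\beta-\rho^{|A\cap B\cap e|}\big).$$
This is symmetric in $A$ and $B$. Hence the matrix $\Xi_{AB}=\rho^{|A\cap B|}$ satisfies $\mathcal L\Xi=\Xi\mathcal L^\top$, and so $e^{t\mathcal L}\Xi=\Xi e^{t\mathcal L^\top}$. ∎

### B. Proof of Lemma 3

*A variational problem.* Put $\gamma=1/\ln K$, so that $K^\gamma=e$ and $n^\gamma=K$. Define
$$\mathcal D(f)=f^\top(\lambda I-Q)f,\qquad \mathcal H(f)=-\sum_if_i^2\ln f_i^2 .$$
Let $\varphi$ minimize $\mathcal D(f)e^{\gamma\mathcal H(f)}$ among vectors with $\|f\|_2=1$ supported in $S_0$. Since $\mathcal D(|f|)\le\mathcal D(f)$, we may take $\varphi\ge0$. Let $S$ be its support and let $z$ be a node where it is largest. Put
$$\pi=\varphi^2,\quad\Lambda=\mathcal D(\varphi),\quad N=e^{\mathcal H(\varphi)},\quad t_z=\frac1{2\gamma\Lambda},\quad\psi_i=\gamma\ln(N\pi_i)\quad(i\in S).$$
Write $\langle g\rangle=\sum_{i\in S}\pi_ig_i$. We show that $z$ is an anchor.

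Comparison with a lowest eigenvector of $-Q_{S_0}$, together with $0\le\mathcal H\le\ln n$, gives $\lambda\le\Lambda\le2K\lambda$. For large $n$, it follows that $8\Lambda\le1$ and $1\le t_z\le t_0/3$. The Lagrange condition on $S$, with the multiplier determined by taking the inner product with $\varphi$, is
$$(\lambda I-Q_S)\varphi=\Lambda(1+\psi)\varphi .\tag{7}$$
Minimality also says that every unit vector $f$ supported in $S$ satisfies
$$\mathcal D(f)\ge\Lambda N^\gamma e^{-\gamma\mathcal H(f)}.\tag{8}$$

Let $\widetilde{\mathcal D}(g)=\frac12\sum_{\{i,j\}\subseteq S}W_{ij}\varphi_i\varphi_j(g_i-g_j)^2$. Suppose that $\langle g^2\rangle=1$, and put $y=\langle g^2\psi\rangle$. The identity
$$(g_i\varphi_i-g_j\varphi_j)^2=\varphi_i\varphi_j(g_i-g_j)^2+(\varphi_i-\varphi_j)(g_i^2\varphi_i-g_j^2\varphi_j)$$
and (7) give $\mathcal D(g\varphi)=\widetilde{\mathcal D}(g)+\Lambda(1+y)$. Applying (8) to $g\varphi$, we obtain
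$$\widetilde{\mathcal D}(g)\ge\Lambda\big(e^{y+\gamma\langle g^2\ln g^2\rangle}-1-y\big)\ge\gamma\Lambda\langle g^2\ln g^2\rangle .\tag{9}$$

*Property (A1).* Let $l=\lceil K^6m^{-4}\rceil$, which is at most $n$ for large $n$. Choose $l$ nodes, including $z$, that are connected by strong links. At one of them, $\varphi\le l^{-1/2}$. The Cauchy–Schwarz inequality along a path from $z$ to that node gives
$$\varphi_z\le l^{-1/2}+\sqrt{2l\Lambda}\le4m^2K^{-3}.$$

*An upper bound on $\psi$.* For a unit vector $f$, Jensen's inequality gives $\mathcal H(f)\le2\ln\|f\|_1$. So (8) implies, for every nonzero $f$ supported in $S$,
$$\mathcal D(f)\ge\Lambda\|f\|_2^2\big(N\|f\|_2^2/\|f\|_1^2\big)^\gamma .$$
Let $f_t=e^{t(Q_S-\lambda I)}\mathbf 1_{\{z\}}$ and $a(t)=N\|f_t\|_2^2$. Since $\|f_t\|_1\le1$, we have $a'\le-2\Lambda a^{1+\gamma}$. Also, (7) gives $(\varphi^\top f_t)'\ge-\Lambda(1+\psi_z)\varphi^\top f_t$. Integrating these inequalities,
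$$a(t)^\gamma\le t_z/t,\qquad\varphi^\top f_t\ge\varphi_ze^{-\Lambda(1+\psi_z)t}.\tag{10}$$

As $\langle\psi\rangle=0$, we have $\psi_z\ge0$, that is, $1/N\le\pi_z$. Use $\varphi^\top f_t\le\|f_t\|_2$ in (10) at $t=t_z/(1+\psi_z)$. This gives $e^{\psi_z-1}\le1+\psi_z$, and hence $\psi\le\psi_z\le3$. At $t=t_z$, (10) now yields
$$\|f_{t_z}\|_2^2\le\varphi_z^2,\qquad\varphi^\top f_{t_z}\ge K^{-2}\varphi_z .\tag{11}$$

*Property (A2).* We have $Q\pi\ge2\varphi\,Q\varphi$. By (7), $Q\pi\ge-2\Lambda(1+\psi)\pi\ge-\pi$ on $S$, and $Q\pi\ge0$ outside $S$. This proves the first assertion, and the second when $\pi(A)=0$.

Suppose that $0<\pi(A)\le m$, and take $g=\mathbf 1_A/\sqrt{\pi(A)}$, so that $\langle g^2\ln g^2\rangle\ge\ln(1/m)$. Using $\pi_i+\pi_j\ge2\varphi_i\varphi_j$, then (9), and finally $\varepsilon m^{-\gamma}=e(1+\varepsilon)$, we get
$$\frac{\Psi_\pi(A)}{\pi(A)}\ge2\varepsilon\widetilde{\mathcal D}(g)-2\Lambda(1+y)\ge2\Lambda(1+\varepsilon)\big(e^{1+y}-1-y\big)\ge\lambda .$$

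*Properties (A3) and (A4).* Let $\widetilde P_t$ be the semigroup on $S$ with jump rates $Q_{ij}\varphi_j/\varphi_i$. It is reversible with respect to $\pi$, and its Dirichlet form is $\widetilde{\mathcal D}$.

We use the following case of [12, Theorem 1.10]. Suppose that a finite reversible chain satisfies $\langle g^2\ln g^2\rangle\le C\widetilde{\mathcal D}(g)$ whenever $\langle g^2\rangle=1$. Then $\langle1/\widetilde P_tg\rangle^{-1}\ge\langle\sqrt g\rangle^2$ for all $g>0$ and $t\ge(C/4)\ln4$.

By (9), we may take $C=2t_z$. The Cauchy–Schwarz inequality and continuity then give
$$\langle g\,\widetilde P_tg'\rangle\ge\langle\sqrt g\rangle^2\langle\sqrt{g'}\rangle^2\qquad(g,g'\ge0,\ t\ge t_z).$$
By (7) and $\psi\le3$, the matrix $\mathrm{diag}(\varphi)^{-1}Q_S\,\mathrm{diag}(\varphi)$ is the generator of $\widetilde P_t$ minus a diagonal matrix with entries at most $4\Lambda$. Moreover, $P_t\ge e^{tQ_S}$ on $S\times S$, and $e^{-8\Lambda t_z}=K^{-4}$. Therefore
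$$(g\varphi)^\top P_t(g'\varphi)\ge K^{-4}\langle\sqrt g\rangle^2\langle\sqrt{g'}\rangle^2,\qquad t_z\le t\le2t_z .\tag{12}$$

Let $\pi(A),\pi(B)\ge m/4$. Taking $g=\mathbf 1_A$ and $g'=\mathbf 1_B$ gives $\pi_zP_{t_z}(A,B)\ge K^{-4}(m/4)^4$. By (A1), $P_{t_z}(A,B)\ge K^2/4096$, which implies (A4) for large $n$.

Finally, take $g=f_{t_z}/\varphi$ and $g'=\mathbf 1_A$. Hölder's inequality and (11) give $\langle\sqrt g\rangle^2\ge\langle g\rangle^3/\langle g^2\rangle\ge K^{-6}\varphi_z$. For $t\in[t_z,2t_z]$, (12) yields
$$P_{t_z+t}(z,A)\ge\varphi_z^{-1}f_{t_z}^\top P_t(\varphi\mathbf 1_A)\ge K^{-10}m^2/16 .$$
Integrating over this interval, whose length is at least $1$, proves (A3). ∎

### C. Proof of Lemma 5

We first show that distinct anchors $a,b$ satisfy
$$\sum_{v\ne a}Q_{av}\mu_v(b)\ge\frac\lambda3\kappa_{ab}.\tag{13}$$
Fix $i,j$ with $W_{ij}\ge1$. We must bound the left-hand side below by $\lambda\mu_i(a)\mu_j(b)/3$. If $i\in Z$, only the case $i=a$ matters, and the term $v=j$ suffices.

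If $i\notin Z$, let $p_v$ be the probability that the walk from $v$ jumps from $i$ to $j$ no later than $\sigma_Z$. The mean number of these jumps is $G_{vi}Q_{ij}$. By the strong Markov property at the first one, it also equals $p_v(1+G_{ji}Q_{ij})$. Using (3) and $Q_{ij}\ge1/2$, we find
$$\mu_v(b)\ge p_v\mu_j(b)\ge\frac\lambda3G_{vi}\mu_j(b).$$
By symmetry, $\sum_{v\notin Z}Q_{av}G_{vi}=\sum_{v\notin Z}G_{iv}Q_{va}=\mu_i(a)$. This proves (13).

Now put $h_v=\mu_v(B)$. Define $f_a=\kappa(a,B)/\max\{1,\kappa(A,B)\}$ for $a\in A$, and $f=0$ elsewhere. Then $0\le f\le1$. Since $Qh=0$ outside $Z$, (13) gives $f\le t_0Qh$ outside $B$.

Let $g_v=\mathbf P_v[\sigma_B\le2t_0]$. Splitting the integral at $\sigma_B$ and using Dynkin's formula,
$$\int_0^{t_0}(P_tf)_v\,dt\le t_0\,\mathbf E_v\big[h_{Y(t_0\wedge\sigma_B)}\big]+t_0g_v\le2t_0\big(g_v+e^{-2K}\big).$$
The last step uses $h_x\le\mathbf P_x[\sigma_B\le t_0]+e^{-2K}$, which follows from (3). Sum over $v\in X(0)$. The symmetry of $P_t$ and (A3) give
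$$g(X(0))\ge\frac{m^2K^{-11}}{2t_0}\min\{1,\kappa(A,B)\}-ne^{-2K}.$$
As $\kappa(A,B)\ge e^{-K}$, the subtracted term is at most half of the first for large $n$. By Lemma 2(c) and Lemma 4(a), some anchor of $B$ is activated by time $3t_0$ with probability at least $\frac\varepsilon4\big(1-e^{-\varepsilon g(X(0))}\big)$. The claim follows for a suitable $c_2$. ∎

### D. Proof of Lemma 6

We may realize $H$ so that it contains $\lfloor F^2\rfloor$ independent *layers*, each with edge probabilities $1-\exp(-F^5\kappa_{ab})$. We expose the layers one at a time.

Suppose that $\{i,j\}$ is strong, and that $A,B\subseteq Z$ are determined by the exposed layers, with $\mu_i(A),\mu_j(B)\ge F^{-2}$. Either $A$ and $B$ intersect, or the next layer joins them with probability at least $1-e^{-F}$. In both cases we obtain an anchor of $B$ within distance $1$ of $A$. Call this a *request*. We make at most $n^4$ simultaneous requests to each layer, so all requests succeed except with negligible probability. We assume from now on that they do.

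The layers are grouped into $k_*=\lfloor\ln n/\ln F\rfloor+1\le\ln K+1$ stages. Let $B_k(a,\ell)$ be the ball of radius $\ell$ around $a$ in the union of the layers of the first $k$ stages. For radii $0=\ell_0\le\ell_1\le\cdots$ specified below, put
$$L_k=\{a:|B_k(a,\ell_k)|\ge F^k\},\qquad C_k(j)=\{a:\mu_j(B_k(a,2\ell_k))\ge F^{-2}\}.$$
Then $L_0=Z$, $L_{k_*}=\emptyset$, and $C_k(j)$ increases with $k$.

*Sampling step.* Suppose that $\{i,j\}$ is strong, $\mu_i(A)\ge F^{-2}$, and $B\subseteq Z\setminus C_k(j)$ satisfies $\mu_j(B)\ge1/(2k_*)$. Make $\lceil F\rceil$ successive requests, and after obtaining an anchor $b$, remove $B_k(b,2\ell_k)$ from $B$. Before every request, the remaining mass is at least $1/(2k_*)-1/F\ge F^{-2}$. We thus obtain $\lceil F\rceil$ anchors of $B$, each within distance $1$ of $A$, whose balls $B_k(\cdot,\ell_k)$ are pairwise disjoint.

*Case (a).* Let $\ell_{k+1}=3\ell_k+1$ and $\vartheta_k=1-k/(2k_*)$. We prove by induction that every node $v$ satisfies
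$$\mu_v(C_k(v))\ge\vartheta_k\quad\text{or}\quad\mu_v(L_k)\ge\vartheta_k .\tag{14}$$
This holds for $k=0$. Assume it for $k$, and let
$$I=\{v:\mu_v(C_k(v))\ge\vartheta_{k+1}\}.$$
This set contains $Z$, and its nodes satisfy the first alternative of (14) at level $k+1$.

Consider a link $\{i,j\}$ with $i\in I$ and $j\notin I$. It is strong by hypothesis. By (14), $\mu_j(L_k)\ge\vartheta_k$, and so
$$\mu_j\big(L_k\setminus C_k(j)\big)\ge\vartheta_k-\vartheta_{k+1}=1/(2k_*).$$
For each such link and each $a\in C_k(i)$, perform the sampling step with $A=B_k(a,2\ell_k)$ and $B=L_k\setminus C_k(j)$. All these steps use the same $\lceil F\rceil$ layers. Each places $\lceil F\rceil$ disjoint sets of size at least $F^k$ inside $B_{k+1}(a,\ell_{k+1})$. Hence $C_k(i)\subseteq L_{k+1}$.

It follows that $\mu_i(L_{k+1})\ge\vartheta_{k+1}$ for every $i\in I$ with a neighbor outside $I$. A walk from $v\notin I$ enters $I$ at such a node, no later than it hits $Z$. So $\mu_v$ is a convex combination of these measures $\mu_i$, and $\mu_v(L_{k+1})\ge\vartheta_{k+1}$. This completes the induction.

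Since $L_{k_*}=\emptyset$, (14) gives $\mu_v(C_{k_*}(v))\ge1/2$ for every node $v$. In particular, $z\in C_{k_*}(z)$. Use one more layer to make a request between $B_{k_*}(a,2\ell_{k_*})$ and $B_{k_*}(b,2\ell_{k_*})$, for every link $\{i,j\}$ and all $a\in C_{k_*}(i)$, $b\in C_{k_*}(j)$. Then
$$d_H(a,b)\le4\ell_{k_*}+1\le2\cdot3^{k_*}\le6K^{\ln3}\le K^2 .$$
Following a shortest path from $i$ to $z$, we get $d_H(a,z)\le K^2d(i,z)$ for all $i\ne z$ and $a\in C_{k_*}(i)$. The case $i=z$ of the lemma is immediate. We have used $k_*\lceil F\rceil+1\le F^2$ layers.

*Case (b).* Let $\ell_{k+1}=D(2\ell_k+1)$. We prove by induction that every anchor $a$ satisfies $a\in L_k$ or $z\in B_k(a,\ell_k)$. This holds for $k=0$.

Assume it for $k$, and take a path of strong links $a=v_0,\dots,v_q=z$ with $q\le D$. Starting from $A_0=\{a\}$, we build sets $A_l$ within distance $l(2\ell_k+1)$ of $a$ such that $\mu_{v_l}(A_l)\ge F^{-2}$. Given $A_l$ with $l<q$, put $j=v_{l+1}$.

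- If $\mu_j(C_k(j))\ge1/2$, a request gives $a'\in C_k(j)$ within distance $1$ of $A_l$. Set $A_{l+1}=B_k(a',2\ell_k)$.
- Otherwise, perform the sampling step with $A=A_l$ and $B=Z\setminus C_k(j)$, and stop. The resulting disjoint balls lie within distance $\ell_{k+1}$ of $a$. By induction, either one of them contains $z$, or each has at least $F^k$ elements and $a\in L_{k+1}$.

If the construction never stops, then $\mu_z(A_q)>0$, so $z\in A_q\subseteq B_{k+1}(a,\ell_{k+1})$. This completes the induction.

We treat all anchors $a$ simultaneously. As $D\le F$, each stage uses at most $D+\lceil F\rceil\le3F$ layers, and $3Fk_*\le F^2$ for large $n$. Since $L_{k_*}=\emptyset$, every anchor satisfies
$$d_H(a,z)\le\ell_{k_*}\le(3D)^{k_*}\le3DF\le3F^2 .$$
∎
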